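# A Short Proof Of Completeness For Conditional Path-Specific Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interventionist theory of mediation of Robins, Richardson and Shpitser culminates in a completeness theorem: once as many conditioning variables as possible have been exchanged for interventions, a conditional path-specific distribution is identified if and only if the resulting joint distribution is. The published proof takes explicit counterexamples for hedges and recanting districts and extends them, case by case, along a back-door path. We give a proof that uses none of these objects. One fixed transformation turns any counterexample for the joint distribution into a counterexample for the conditional one, and it preserves positivity. The lemma behind it also yields the explicit graphical criterion for identification, with the observed state spaces prescribed in advance.

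**Keywords:** causal inference; mediation analysis; identification

## 1. Introduction

Robins, Richardson and Shpitser (2020), henceforth RRS, represent an edge consistent path-specific counterfactual as the response to an ordinary intervention on components of treatment. Their final and most general result, Theorem 3, shows that the resulting procedure for identifying conditional path-specific distributions is complete. That is the theorem proved here.

RRS refer for the proof to Malinsky et al. (2019), who follow Shpitser and Pearl (2006b). The argument there has three layers. First, the unconditional completeness theorems (Shpitser and Pearl, 2006a; Shpitser, 2013) supply a hedge or a recanting district, each with its own pair of models. Next, a series of base cases treats the ways in which a back-door path can meet that structure. Finally, an induction runs along the path. For ordinary interventions, Kivva et al. (2023) give a proof that respects positivity. It also starts from explicit unconditional counterexamples and divides into cases and sub-cases.

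Our proof never asks why the joint distribution fails to be identified. Given two models that disagree on it, we find the first conditioning variable on which they disagree and replace everything later by noise. No mechanism then depends on that variable, so we may use it as a switch in an auxiliary network that carries the disagreement to the outcome. One coefficient of one polynomial shows that the network does carry it.

Several ingredients are known.

- The cancellation in Lemma 1 goes back to Tian (2004). Our form corresponds to the ancestral components of Correa et al. (2021).
- The opening reduction to the law of the conditioning variables is that of Shpitser and Pearl (2006b).
- Running a second model alongside a counterexample has precedents. As we recall it, Lee et al. (2020) combine a model for a back-door path with their explicit counterexamples. The preprint arXiv:2612.11242, which we know only from excerpts, adds an independent binary layer to a pair of models and chooses its parameters by a polynomial argument.
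- Noisy AND gates are standard (Pearl, 1988).

What we contribute is the truncation that makes the form of the counterexample irrelevant, and the coefficient calculation that replaces the analysis of paths.

Section 2 describes the model, and Section 3 contains the entire proof. Section 4 is a supplement, not needed for the theorem. It gives the explicit graphical criterion under prescribed state spaces, with the proof in the Appendix. No earlier identification theorem is assumed anywhere.

## 2. Path-Specific Counterfactuals And The Edge Expanded Graph

Let $\mathcal G$ be a DAG with observed vertices $V$, hidden vertices $H$ and treatments $A\subseteq V$. The variable at vertex $i$ is $X_i$. As in Malinsky et al. (2019), state spaces are finite.

The *edge expanded graph* $\mathcal G^e$ places a new vertex, called a *component*, in the middle of every edge out of a treatment. Unless it is intervened on, a component copies its treatment. We write $C$ for the set of components and $\mathrm{pa}(i)$ for the parents of $i$ in $\mathcal G^e$. Each $i\in V\cup H$ keeps its one-step-ahead counterfactuals $X_i(x_{\mathrm{pa}(i)})$. Recursive substitution defines the response $X_i(\alpha,z)$ to setting $C$ to $\alpha$ and a set $Z\subseteq V\setminus A$ to $z$.

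The FFRCISTG model for $\mathcal G^e$ asserts that, for each assignment $x$ to all vertices of $\mathcal G^e$, the variables $X_i(x_{\mathrm{pa}(i)})$, $i\in V\cup H$, are mutually independent. It contains the structural equation model with independent errors (NPSEM-IE) for $\mathcal G$. The *kernel* at $i$ is
$$k_i(x_i\mid x_{\mathrm{pa}(i)})=p\big(X_i(x_{\mathrm{pa}(i)})=x_i\big).$$
Every family of kernels arises from an NPSEM-IE, obtained by drawing all one-step-ahead counterfactuals independently. We may therefore specify a model by its kernels.

Let $\pi$ be a set of proper causal paths from $A$ in $\mathcal G$, and let $a,a'$ be values of $A$. For $i\in A$, put $X_i(\pi,a,a')=a_i$ and $X_i(a')=a'_i$. For $i\notin A$, obtain $X_i(\pi,a,a')$ from the one-step-ahead counterfactual at $i$ as follows: for a parent $j$ in $\mathcal G$, substitute $X_j(\pi,a,a')$ if $j\to i$ lies on a path in $\pi$, and $X_j(a')$ otherwise. A family of these expressions is *edge consistent* if, when they are written out in full, each edge out of $A$ receives at most one value. Let $a^\pi$ give each component the value that its edge receives, or an arbitrary value if it receives none.

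**Proposition 1.**

(i) *In an edge consistent family, $X_i(\pi,a,a')=X_i(a^\pi)$ for $i\notin A$.*

(ii) *If $S\subseteq (V\cup H)\setminus Z$ and all parents of $S$ lie in $S\cup Z\cup C$, then*
$$p\big(X_S(\alpha,z)=x_S\big)=\prod_{i\in S}k_i(x_i\mid x_{\mathrm{pa}(i)}),\qquad\text{where }x_C=\alpha,\ x_Z=z. \tag{1}$$
*The factual law of $X_{V\cup H}$ is the product of all the kernels, with each component equal to its treatment.*

*Proof:* (i) By induction on depth, every subexpression headed by $X_j$, $j\notin A$, equals $X_j(a^\pi)$. Indeed, its treatment arguments are those prescribed by $a^\pi$, and the induction hypothesis covers its other arguments.

(ii) By induction along a topological order, the event in (1) equals $\bigcap_{i\in S}\{X_i(x_{\mathrm{pa}(i)})=x_i\}$, and these events are independent. The factual case is the same. $\square$

These are the usual arguments. Part (i) gives the equalities of random variables in Propositions 3 and 4 of RRS. If $H=\emptyset$ and $p(V)$ is positive, the kernels are observed conditional distributions, and (1) gives their Theorems 1 and 2.

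From now on $\alpha$ is an arbitrary fixed value of $C$. We use only that each component copies a single treatment and that treatments have no other children. In particular, it does not matter whether the graph is expanded before or after the hidden variables are projected out.

## 3. Conditional Path-Specific Distributions

Let $Y\neq\emptyset$ and $W$ be disjoint subsets of $V\setminus A$. Treatments are excluded because their path-specific counterfactuals are constants. We write $Y(\alpha)$ for $X_Y(\alpha)$, and so on.

A model is *admissible* if $p(V)$ and $p(W(\alpha))$ are positive. The second condition ensures that the conditional distribution of interest exists. A quantity is *identified* if any two admissible models with the same $p(V)$ agree on it. As usual, this quantifies over all models for the graph, so the state spaces of variables other than treatments are not fixed beforehand. Section 4 shows that fixing the observed state spaces changes nothing.

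**Theorem 1** (Theorem 3 of RRS, for $\alpha=a^\pi$). *There is a largest set $Z\subseteq W$ such that, writing $W'=W\setminus Z$ and $w=(w',z)$,*
$$p\big(Y(\alpha)=y\mid W(\alpha)=w\big)=p\big(Y(\alpha,z)=y\mid W'(\alpha,z)=w'\big) \tag{2}$$
*for all $y,w$ in every admissible model. For this $Z$, the conditional distribution $p(Y(\alpha)\mid W(\alpha))$ is identified if and only if the joint distributions $p(Y(\alpha,z),W'(\alpha,z))$ are identified.*

### 3.1 Cancelling The Irrelevant Factors

Form $\mathcal G_0$ from $\mathcal G^e$ by deleting $C$ and all edges out of $W$, and then keeping only the ancestors of $Y\cup W$. We write $\mathrm{an}(S)$ for the ancestors of $S$ in $\mathcal G_0$, including $S$ itself. Let $R$ consist of $Y$ and all vertices joined to $Y$ by a path in $\mathcal G_0$, ignoring directions. Let $\bar R$ be the rest of $\mathcal G_0$. Put
$$W'=W\cap R,\qquad Z=W\setminus R.$$
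Then $R=\mathrm{an}(Y\cup W')$, the vertices of $W'$ have no children in $\mathcal G_0$, and $R$ contains no treatment.

**Lemma 1.** *Equation (2) holds for this $Z$.*

*Proof:* In $\mathcal G^e$ the parents of $R$ lie in $R\cup W\cup C$, and those of $\bar R$ lie in $\bar R\cup W\cup C$. Summing (1) for $S=R\cup\bar R$, with only $C$ intervened on, therefore gives
$$p\big(Y(\alpha)=y,W(\alpha)=w\big)=f(y,w)\,g(w),$$
where
$$f(y,w)=\sum_{x_{R\setminus(Y\cup W)}}\ \prod_{i\in R}k_i,\qquad g(w)=\sum_{x_{\bar R\setminus W}}\ \prod_{i\in\bar R}k_i. \tag{3}$$
By (1) for $S=R$, we also have $f(y,w)=p(Y(\alpha,z)=y,W'(\alpha,z)=w')$. Admissibility makes $g(w)$ and $\sum_y f(y,w)$ positive. So both sides of (2) equal $f(y,w)/\sum_{y'}f(y',w)$. $\square$

### 3.2 An Auxiliary Network

Given parameters $t=(t_i)_{i\in R}$ and $\eta$, generate binary variables $B_i$, $i\in R$, in topological order by
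$$p(B_i=1\mid\text{earlier variables})=\begin{cases}t_i&\text{if }B_l=1\text{ for every parent }l\text{ of }i\text{ in }\mathcal G_0,\\ \eta\, t_i&\text{otherwise.}\end{cases}$$
Put
$$\mu=p(B_Y=\mathbf 1,\ B_{W'}=\mathbf 0),\qquad \nu=p(B_{W'}=\mathbf 0).$$
Both are polynomials in $(t,\eta)$, affine in each $t_i$. For $D\subseteq R$, write $t^D=\prod_{i\in D}t_i$ and $\partial_D=\prod_{i\in D}\partial/\partial t_i$.

**Lemma 2.** *For each nonempty $D\subseteq R$ there are parameters, all in $(0,1)$, at which $\nu\,\partial_D\mu\neq\mu\,\partial_D\nu$.*

*Proof:* A nonzero polynomial cannot vanish on an open box, so it suffices to show that the two sides are different polynomials when $\eta=0$. In that case $p(B_S=\mathbf 1)=t^{\mathrm{an}(S)}$, and inclusion–exclusion gives
$$\mu=\sum_{S\subseteq W'}(-1)^{|S|}\,t^{\mathrm{an}(Y\cup S)},\qquad \nu=\sum_{T\subseteq W'}(-1)^{|T|}\,t^{\mathrm{an}(T)}.$$
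The operator $t^D\partial_D$ keeps those of these monomials that are divisible by $t^D$ and deletes the others.

Consider the coefficient of $t^R$ in $t^D(\nu\,\partial_D\mu-\mu\,\partial_D\nu)$. A pair $(S,T)$ contributes only if $\mathrm{an}(Y\cup S)$ and $\mathrm{an}(T)$ partition $R$. No edge joins two disjoint ancestral sets, and every vertex of $R$ is joined to $Y$ by a path. Hence $T=\emptyset$. Then $S=W'$, because the vertices of $W'$ have no children. This pair occurs in the first product but not in the second, so the coefficient is $(-1)^{|W'|}\ne0$. $\square$

Theorem 1 needs only the case $D=\{j\}$ with $j\in W'$. Fix parameters as in the lemma, and let $\rho_j(s)$ be the value of
$$\mu/\nu=p(B_Y=\mathbf 1\mid B_{W'}=\mathbf 0)$$
when $t_j$ is replaced by $s$. This is a ratio of two affine functions of $s$ that are not proportional, and its denominator is positive on $(0,1)$. Hence
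$$\rho_j\text{ is injective on }(0,1). \tag{4}$$

**Example.** Take $A\to W$, with $A\leftarrow H_1\to W$ and $W\leftarrow H_2\to Y$. Then $R=\{H_1,H_2,W,Y\}$, and at $\eta=0$
$$\frac{\mu}{\nu}=\frac{t_{H_2}t_Y\,(1-t_{H_1}t_W)}{1-t_{H_1}t_{H_2}t_W}.$$
Although $W$ does not cause $Y$, the law of $B_Y$ given $B_W=0$ reveals $t_W$. The proof below multiplies $t_W$ by a probability that is not identified.

### 3.3 Proof Of Theorem 1

*The set $Z$ is the largest.* Let $j\in W'$. Take $X_i=B_i$ on $R$, and make the other variables in $V\cup H$ independent and uniform. This model is admissible, and no kernel depends on a component or on a variable in $W$. If (2) held for a set $Z^*\ni j$, we would have
$$\rho_j(t_j)=p(B_Y=\mathbf 1\mid B_{W'\setminus Z^*}=\mathbf 0)\qquad\text{for all }t_j\in(0,1).$$
The right side does not involve $t_j$, contrary to (4). So every set satisfying (2) is contained in $Z$, and $Z$ satisfies (2) by Lemma 1.

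*If.* This is immediate from (2).

*Only if.* Suppose that admissible models $p_1,p_2$ have the same observed law but, for some $z$, different laws of $(Y(\alpha,z),W'(\alpha,z))$. If they agree on the law of $W'(\alpha,z)$, then they disagree on (2) and we are done.

Otherwise fix a topological order of $\mathcal G^e$. By the chain rule there are $j\in W'$ and a value $w'$ for which the two numbers
$$\theta_m=p_m\big(X_j(\alpha,z)=w'_j\ \big|\ X_i(\alpha,z)=w'_i\text{ for all }i\in W'\text{ before }j\big),\qquad m=1,2,$$
differ. Both are positive, by the proof of Lemma 1. Apply the following three steps to each model.

1. Replace every variable in $V\cup H$ that comes after $j$ by independent uniform noise. Continue to call the variables $X_i$.
2. Independently run the network $B$, with the parameters used in (4).
3. Define new variables
$$\tilde X_j=B_j\cdot\mathbb 1\{X_j=w'_j\},\qquad \tilde X_i=(X_i,B_i)\ \text{ for }i\in R\setminus\{j\},\qquad \tilde X_i=X_i\ \text{ for }i\notin R.$$

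The only values discarded in step 3 are $X_j$ and $B_j$. No mechanism depends on $X_j$, by step 1. None depends on $B_j$, since $j$ has no children in $\mathcal G_0$. Each $\tilde X_i$ is therefore generated from $\tilde X_{\mathrm{pa}(i)}$ and independent noise, so we have a model $\tilde p_m$ for $\mathcal G^e$. The state spaces of $A$, $C$ and $Z$ are unchanged, and interventions on $C$ and $Z$ do not affect $B$.

Step 1 replaces the observed law by one of its margins times a uniform law. Step 2 multiplies it by a fixed positive law. Step 3 applies a fixed surjection. The new observed laws are thus equal and positive. The same reasoning shows that $\tilde p_m(\tilde X_W(\alpha))$ is positive, so both new models are admissible.

Now intervene with $(\alpha,z)$, and consider the event
$$E=\big\{\tilde X_j=0,\ \text{ and }\tilde X_i=(w'_i,0)\text{ for all }i\in W'\setminus\{j\}\big\},$$
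which specifies one value of $\tilde X_{W'}$. Condition first on $X_i=w'_i$ for all $i\in W'\setminus\{j\}$. Those of these variables that come after $j$ are noise. Hence $\mathbb 1\{X_j=w'_j\}$ is a Bernoulli variable with mean $\theta_m$, independent of $B$. Multiplying $B_j$ by it changes $t_j$ to $\theta_mt_j$ and leaves the rest of the network as it was. Consequently
$$\tilde p_m(B_Y=\mathbf 1\mid E)=\rho_j(\theta_m t_j).$$
By (4), these two probabilities differ. Since $B_Y$ is a function of $\tilde X_Y$, the new models disagree on (2). $\square$

**Remarks:**

1. The set $Z$ is also the largest set to which Rule 2 of the po-calculus applies. In the graph split at $C$ and $Z$, a path that d-connects $Y$ to $Z$ given $W'$ would use only vertices of $\mathcal G_0$. It could leave $R$ only along an edge out of $W'$, where it would be blocked. So the rule applies to $Z$. Any set to which it applies satisfies (2), and so lies in $Z$.

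2. All the models constructed are given by kernels. The theorem therefore holds under the NPSEM-IE as well as the FFRCISTG model.

3. When all components of each treatment receive the same value, we recover Theorem 6 of Shpitser and Pearl (2006b) for positive distributions.

## 4. A Graphical Criterion Under Prescribed State Spaces

The proof above alters some state spaces, and Theorem 1 does not say when the joint distribution is identified. Lemma 2 for general $D$ settles both points.

Say that a vertex *feeds* $i\in V$ if it has a directed path to $i$ in $\mathcal G^e$, of length at least one, with all interior vertices hidden. For distinct $i,j\in V$, write $i\leftrightarrow j$ if some hidden vertex feeds both, and $i\Rightarrow j$ if $i$ or a component of $i$ feeds $j$. These are the edges of the latent projection onto $V$.

A set $S\subseteq V$ is *connected* if it is connected by its own edges $\leftrightarrow$. The *districts* of $S$ are its maximal connected subsets. A *sink* of $S$ is a vertex $i\in S$ for which no $j\in S$ has $i\Rightarrow j$. Let $D$ be a district of $R\cap V$.

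- $D$ is *recanting* if two components of one treatment feed vertices of $D$ and receive different values under $\alpha$.
- A *hedge over* $D$ is a connected set $F\supsetneq D$ whose sinks all lie in $D$.

**Theorem 2.** *Fix the state spaces of the observed variables, each with at least two values. Among models with these state spaces, the following are equivalent:*

(a) *$p(Y(\alpha)\mid W(\alpha))$ is identified;*

(b) *the distributions $p(Y(\alpha,z),W'(\alpha,z))$ are identified;*

(c) *no district of $R\cap V$ is recanting or has a hedge over it.*

The proof is in the Appendix. For $W=\emptyset$, condition (c) is the criterion of Shpitser (2013), which RRS express as the ID algorithm followed by one further check. See Shpitser (2023) for the equivalence between hedges and failure of that algorithm.

The proof that (c) implies (b) uses only positivity of $p(V)$, and all the counterexamples are admissible. So requiring $p(W(\alpha))$ to be positive has no influence on which joint distributions are identified.

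**Example.** RRS consider the graph with edges $L\to A\to M\to Y$, $A\to Y$, $L\leftarrow H_1\to M$ and $L\leftarrow H_2\to Y$, and the counterfactual $Y(a,M(a'))$ with $a\ne a'$. For $W=\emptyset$ the districts are $\{M\}$ and $\{Y\}$. Neither is recanting, and any larger connected set has $L$ as a sink. So the marginal distribution is identified. For $W=\{L\}$ the single district $\{L,M,Y\}$ is recanting, so the conditional distribution is not.

## 5. Conclusion

The reduction from conditional to joint path-specific distributions does not depend on the theory of unconditional identification. It follows from three operations on causal models: replacing late variables by noise, running two models side by side, and coarsening a variable on which no mechanism depends. Hedges and recanting districts are needed only for the explicit criterion.

## 6. Appendix

We prove Theorem 2. Lemma 1 shows that (b) implies (a), so two implications remain.

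### 6.1 Proof That (c) Implies (b)

This is the district calculus of Tian and Pearl (2002). For $S\subseteq V$, let $H_S$ be the set of hidden vertices that feed some vertex of $S$, and put
$$Q_S=\sum_{x_{H_S}}\ \prod_{i\in S\cup H_S}k_i,$$
with each component equal to its treatment. The other hidden vertices sum out, so $H_S$ may be replaced here by $H$. Thus $Q_V=p(V)$, and $Q_S\ge Q_V>0$ because kernels are at most one. There are two rules.

- If $i$ is a sink of $S$, then $\sum_{x_i}Q_S=Q_{S\setminus\{i\}}$, since $x_i$ occurs only in $k_i$.
- If $S$ and $T$ are disjoint and no edge $\leftrightarrow$ joins them, then $Q_{S\cup T}=Q_SQ_T$, since $H_S\cap H_T=\emptyset$.

It follows that $Q_S$ determines $Q_K$ for each district $K$ of $S$. To see this, let $S_n$ consist of the first $n$ vertices of $S$ in topological order. The first rule gives each $Q_{S_n}$. When the $n$th vertex lies in $K$, the second rule gives
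$$Q_{S_n}/Q_{S_{n-1}}=Q_{S_n\cap K}/Q_{S_{n-1}\cap K}.$$
The product of these ratios is $Q_K$.

Let $D$ be a district of $R\cap V$, and choose a minimal $F\supseteq D$ for which $Q_F$ is identified. By minimality, $F$ is connected and has no sink outside $D$. There is no hedge over $D$, so $F=D$.

Since $D$ contains no treatment and is not recanting, we can choose values of the treatments that make every component occurring in $Q_D$ agree with $\alpha$. Call the result $Q_D^\alpha$. The sets $H_D$ partition $R\cap H$, so (3) becomes
$$f=\sum_{x_{(R\cap V)\setminus(Y\cup W)}}\ \prod_D Q_D^\alpha,$$
which is identified. $\square$

### 6.2 Perturbing A Connected Set

The next construction adapts the perturbations along trees of hidden variables used by Evans (2018).

Let $F\subseteq V$ be connected. An *$F$-perturbation* is a finite sum
$$\psi=\sum_\ell\prod_{i\in F}g_{i\ell},$$
in which $g_{i\ell}$ depends only on $x_i$ and on variables that feed $i$, and $\sum_{x_i}g_{i\ell}=0$.

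**Lemma 3.** *Let $(b_i)$ be positive kernels and $\psi$ an $F$-perturbation. For all small $\epsilon>0$ there is an admissible model, with the same observed state spaces, in which $p(V)$ and $f$ are computed as from $(b_i)$ with one change: wherever the entire product $\prod_{i\in F}b_i$ occurs, it is replaced by $\prod_{i\in F}b_i+\epsilon\psi$.*

*Proof:* Choose a spanning tree of the edges $\leftrightarrow$ on $F$. For each tree edge $e$ and each $\ell$, let a hidden vertex that feeds both ends of $e$ generate an independent uniform sign $u_{e\ell}$. Let every hidden vertex also carry a copy of its parents' enlarged values, so that each observed vertex can read everything that feeds it. For $i\in F$, replace $b_i$ by
$$k_i=b_i+\epsilon^{1/|F|}\sum_\ell g_{i\ell}\prod_{e\ni i}u_{e\ell}.$$
For small $\epsilon$ these are positive kernels. All observed vertices then have positive kernels, so the model is admissible.

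Summing over the new hidden coordinates amounts to averaging over the signs. Expand $\prod_{i\in S}k_i$ for $S\subseteq F$. A term survives the average exactly when every tree neighbour of a vertex that selects summand $\ell$ also lies in $S$ and selects $\ell$. The surviving terms are $\prod_{i\in S}b_i$ and, only if $S=F$, the terms of $\epsilon\psi$. $\square$

### 6.3 Proof That (a) Implies (c)

Suppose that the district $D$ violates (c), and choose parameters for $D$ by Lemma 2. Label two values of each observed variable $0$ and $1$, and take the hidden variables to be binary. Define positive kernels $b_i$ as follows. For $i\in R$, the indicators $B_i=\mathbb 1\{X_i=1\}$ follow the auxiliary network, and $X_i$ is uniform over its other values when $B_i=0$. For $i\notin R$, the kernel $b_i$ is uniform. With these kernels, the argument of Section 3.3 that $Z$ is largest also applies to the prescribed state spaces.

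Let $f_b$ be the function $f$ of (3) for these kernels, and put
$$\phi=\prod_{i\in D}\frac{\partial b_i}{\partial t_i}.$$
This is a $D$-perturbation, since $\sum_{x_i}b_i=1$ for every $t_i$. Replacing $\prod_{i\in D}b_i$ by $\prod_{i\in D}b_i+\epsilon\phi$ turns $f_b$ into $f_b+\epsilon\,\partial_Df_b$.

At $w'=\mathbf 0$ we have $f_b(\mathbf 1,w)=\kappa\mu$ and $\sum_yf_b(y,w)=\kappa\nu$, where $\kappa>0$ depends only on the state spaces. The two functions $f_b$ and $f_b+\epsilon\,\partial_Df_b$ therefore give the conditional probabilities
$$\frac{\mu}{\nu}\qquad\text{and}\qquad\frac{\mu+\epsilon\,\partial_D\mu}{\nu+\epsilon\,\partial_D\nu},$$
which differ by Lemma 2. It remains to realize these two functions in models with the same observed law.

*Suppose $D$ is recanting.* Let $c,c'$ be components of one treatment that feed vertices of $D$, with $\alpha_c\neq\alpha_{c'}$. The first model is $(b_i)$. For the second, apply Lemma 3 to the $D$-perturbation
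$$\psi=\phi\cdot\mathbb 1\{x_c=\alpha_c\}\,\mathbb 1\{x_{c'}=\alpha_{c'}\}.$$
In the observed law $x_c=x_{c'}$, so $\psi=0$. Under $\alpha$ we have $\psi=\phi$, as required.

*Suppose $F$ is a hedge over $D$.* For the second model, apply Lemma 3 to $D$ and $\phi$. In the formula for $p(V)$, this adds $\epsilon\,\phi\prod_{i\in F\setminus D}b_i$ to $\prod_{i\in F}b_i$.

We obtain the same addition from an $F$-perturbation. For each $i\in F\setminus D$ write
$$b_i(x_i\mid x_{\mathrm{pa}(i)})=\sum_s\Big[b_i(s\mid x_{\mathrm{pa}(i)})\big(\mathbb 1\{x_i=s\}-\mathbb 1\{x_i=s^+\}\big)\Big]\cdot\mathbb 1\{x_i=s\},$$
where $s^+$ is any value other than $s$. The bracket sums to zero over $x_i$; assign it to $i$. Since $i$ is not a sink of $F$, some $j\in F$ has $i\Rightarrow j$. Assign the final indicator to that $j$, reading it from a component if $i$ is a treatment. This indicator does not involve $x_j$, so the factor at $j$ still sums to zero over $x_j$. Multiplying out gives an $F$-perturbation $\psi$ that equals $\phi\prod_{i\in F\setminus D}b_i$ whenever components equal their treatments.

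For the first model, apply Lemma 3 to $F$ and $\psi$, with the same small $\epsilon$. The two observed laws coincide. Because $F\supsetneq D$ is connected and $D$ is a district of $R\cap V$, we have $F\not\subseteq R$. The entire product over $F$ therefore does not occur in $f$, and the first model has $f=f_b$. $\square$
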